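# Conjugate Directions for the Alternating Direction Search Algorithm

Claude

*Autonomous unpublished manuscript*

Let $U$ be a finite-dimensional subspace of a real normed linear space. We ask when a finite list of directions in $U$ can be fixed in advance so that one pass of line searches through it gives a best approximation from $U$ to every $f$. In Hilbert space an orthogonal basis is such a list. We prove that a smooth, strictly convex Banach space of dimension at least four has such a basis in every finite-dimensional subspace if and only if its unit ball is a body of revolution. If longer lists are allowed, then every subspace of a finite-dimensional polyhedral space has one. In $L^p$ over a nonatomic $\sigma$-finite measure, with $1\le p<\infty$ and $p\ne2$, only subspaces spanned by disjointly supported functions have one.

## 1. INTRODUCTION

Let $X$ be a real normed linear space, and let the nonzero elements $u_1,\dots,u_m$ span an $n$-dimensional subspace $U$. Starting from $f^{(0)}=f$, the alternating direction search algorithm forms
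$$f^{(k)}=f^{(k-1)}-t_ku_k,\qquad k=1,\dots,m,$$
where $t_k$ is any number making $\|f^{(k)}\|$ minimal. It then returns to $u_1$ and begins another cycle.

Sullivan and Atlestam [11] proved convergence to the best approximant in smooth, strictly convex spaces. Pinkus and Wulbert [8] showed that without smoothness the algorithm may come to rest at a point which is not a best approximant, a *phantom approximation*. They noted that one cycle suffices in $L^1$ if the $u_i$ have disjoint supports. They also suggested that directions admitting no phantom approximation in $l_1^d$ might lead to a method for linear programming.

In Hilbert space one cycle suffices whenever the $u_i$ are orthogonal. This is the principle of conjugate directions (Hestenes and Stiefel [4]). We ask what becomes of it in other norms. *When can the directions be chosen, independently of $f$, so that the first cycle always ends at a best approximant?* We call such a list of directions *exact*. We have not found this question in the literature.

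One might expect exact bases to characterize Hilbert space, as the linearity of best approximation does (Kakutani [6], Rudin and Smith [9]; see Soltan [10] for geometric versions). They do not. In Section 3 we consider smooth, strictly convex Banach spaces of dimension at least four. Every finite-dimensional subspace has an exact basis precisely when the unit ball is a body of revolution, and it is enough to test two-dimensional subspaces. The result is false in dimension three. The proof uses the local Blaschke–Kakutani theorem of Ivanov, Mamaev, and Nordskova [5].

In Section 4 we allow $m>n$. Every subspace of a finite-dimensional polyhedral space then has an exact list. In $l_1^d$, for example, there is a fixed list of at most $d^{2n^2}$ directions which solves every approximation problem from $U$, however ties are broken. The closest results known to us concern linear objectives. They are the shortest path rule of Edmonds and Karp [2] and its extension to linear programming by De Loera, Hemmecke, and Lee [1]. Under those rules each elementary direction is used at most once. Our difficulty is that a search made at the wrong moment need not be idle. It may carry the residual away from the edge for which the next direction was intended.

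In Section 5 we show that this result depends on the presence of atoms. For a nonatomic $\sigma$-finite measure and $1\le p<\infty$, $p\ne2$, disjoint supports are the only source of exact lists in $L^p$. We also prove that all subspaces of $l_p^d$ have exact lists if and only if $p\in\{1,2,\infty\}$ or $d\le3$.

## 2. EXACT SEQUENCES

For a subspace $V$ of $X$, set
$$S_V=\{g\in X:\|g\|\le\|g-v\|\ \text{for all } v\in V\},$$
and write $S_v$ if $V=\mathbb Rv$. Thus $u\in U$ is a best approximant to $f$ if and only if $f-u\in S_U$. A *step* along $u$ replaces the residual $g$ by any point of $(g+\mathbb Ru)\cap S_u$. A *run* of $(u_1,\dots,u_m)$ consists of steps along $u_1,\dots,u_m$, in this order. No step increases the norm.

**DEFINITION.** A finite sequence of nonzero elements of $U$ is *exact* for $U$ if every run, from every $f\in X$, ends in $S_U$. It is an *exact basis* if it is also a basis for $U$.

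By a *plane* we mean a two-dimensional linear subspace. We recall from [8, Theorem 3.1] that if $X$ is smooth and $v_1,\dots,v_k$ span $V$, then
$$S_V=S_{v_1}\cap\dots\cap S_{v_k}.\tag{1}$$

**LEMMA 2.1.** *Let $X$ be smooth and strictly convex, and let $(v,w)$ be a basis for the plane $U$. This basis is exact if and only if $S_v+\mathbb Rw=S_v$.*

*Proof.* If the condition holds, every run ends in $S_v\cap S_w=S_U$.

Conversely, assume that the basis is exact. The first step does not move a point of $S_v$, so $S_v\subseteq S_U+\mathbb Rw$. Given $g\in S_U$ and $s\in\mathbb R$, choose $t$ with $g+sw-tv\in S_v$. This point equals $g'+s'w$ for some $g'\in S_U\cap(g+U)$. By strict convexity $g'=g$, whence $t=0$. Thus $S_v=S_U+\mathbb Rw$, which implies the condition. ∎

**EXAMPLE.** Every subspace of $l_p^3$, $1<p<\infty$, has an exact basis. For the whole space take the unit vectors. In a plane $U$ choose $v\neq0$ with $v_3=0$. Then $S_v$ is given by
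$$v_1|x_1|^{p-1}\operatorname{sgn}x_1+v_2|x_2|^{p-1}\operatorname{sgn}x_2=0,$$
which is equivalent to a linear equation. Lemma 2.1 applies to any nonzero $w\in U\cap S_v$.

## 3. SMOOTH, STRICTLY CONVEX SPACES

**DEFINITION.** $X$ is a *space of revolution* if $X=H\oplus\mathbb Re$, where the norm on $H$ comes from an inner product and $\|h+te\|$ depends only on $\|h\|$ and $t$. We call $\mathbb Re$ the *axis*.

Examples are given by the norms $(\|h\|^p+|t|^p)^{1/p}$.

**THEOREM 3.1.** *Let $X$ be a smooth, strictly convex Banach space with $4\le\dim X\le\infty$. The following are equivalent.*

(a) *Every finite-dimensional subspace of $X$ has an exact basis.*

(b) *Every plane in $X$ has an exact basis.*

(c) *$X$ is a space of revolution.*

For $p\ne2$ the space $l_p^3$ has only finitely many linear isometries, and so is not a space of revolution. The Example therefore shows that the restriction on the dimension is needed.

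We shall use the following special case of the main theorem of [5]. The general statement also allows the unit ball to coincide locally with a cylinder, which strict convexity excludes.

**THEOREM A** (Ivanov, Mamaev, and Nordskova). *Let $Y$ be a finite-dimensional strictly convex space and $2\le k<\dim Y$. Let $\mathcal O$ be a nonempty connected open set of $k$-dimensional subspaces, each the range of a projection of norm one. Then some inner product norm on $Y$ agrees with the given norm on every member of $\mathcal O$.*

When $\mathcal O$ contains all $k$-dimensional subspaces, this is the Blaschke–Kakutani theorem.

*Proof of Theorem 3.1.* Assume (c). For fixed $t$, strict convexity makes $\|h+te\|$ a strictly increasing function of $\|h\|$. Let $V=U\cap H$, and begin with an orthogonal basis for $V$. Steps along these vectors leave $t$ unchanged and make $h$ orthogonal to $V$. They therefore produce a residual $g\in S_V$. If $U=V$, we are done.

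Otherwise choose $u_n=h_0+e\in U$ with $h_0\in H$ orthogonal to $V$. The whole line $g+\mathbb Ru_n$ lies in $S_V$, so the least norm on this line is the least norm on $g+U$. This proves (a). Note for later use that $U=V\oplus\mathbb Ru_n$ is itself a space of revolution.

Clearly (a) implies (b). Assume (b), and suppose first that $X=\mathbb R^N$, $N\ge4$. Let $J(x)$ be the gradient of the norm at $x\ne0$. It is continuous, and
$$S_v=\{0\}\cup\{x\ne0:J(x)\cdot v=0\}.$$
The set $S_v$ is invariant under multiplication by real scalars. It meets each line parallel to $v$ exactly once, and is the graph of a continuous function on a complement of $\mathbb Rv$. Set
$$L=\{v\ne0:S_v\text{ is a hyperplane}\}.$$
We separate the argument into four lemmas.

**LEMMA 3.2.** *$L$ is closed in $X\setminus\{0\}$ and meets every plane.*

*Proof.* Let $K_v=\{w:S_v+\mathbb Rw=S_v\}$. This is a subspace contained in $S_v$. We first note that $v\in L$ if and only if $\dim K_v\ge N-2$. Indeed, suppose $K\subseteq K_v$ has dimension $N-2$, and choose $g\in S_v\setminus(K+\mathbb Rv)$. Then $S_v$ contains the hyperplane $K+\mathbb Rg$, which is complementary to $\mathbb Rv$, and so equals it. The converse is clear.

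Let $A_v=S_v+(0,\infty)v=\{x\ne0:J(x)\cdot v>0\}$. For $\varphi\in C_c^\infty(\mathbb R^N)$, set
$$b_\varphi(v)=\int_{A_v}\nabla\varphi\,dx.$$
Since $S_v$ is a null set, $b_\varphi$ is continuous in $v$. A vector $w$ is orthogonal to all the $b_\varphi(v)$ if and only if $A_v$ is invariant, up to null sets, under the translations in $\mathbb Rw$. As $A_v$ is the region above a continuous graph, this means that $w\in K_v$. Thus $v\notin L$ if and only if some three of the $b_\varphi(v)$ are linearly independent. In particular, $L$ is closed.

Fix $v_0\notin L$ and three such functions $\varphi$. Let $M(v)$ be the $3\times N$ matrix whose rows are the corresponding $b_\varphi(v)$. In an affine hyperplane missing the origin, choose a closed cube $C$ centered at $v_0$ on which $M$ has rank three. We claim that the planes
$$\operatorname{span}\{v,w\},\qquad v\in C,\quad 0\ne w\in K_v,\tag{2}$$
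form a null set in the $(2N-4)$-dimensional manifold of all planes.

Divide $C$ into $k^{N-1}$ equal cubes $C_j$ with centers $v_j$. With $|\cdot|$ denoting Euclidean and operator norms, set
$$\delta_j=\frac1k+\max_{v\in C_j}|M(v)-M(v_j)|.$$
Then $\max_j\delta_j\to0$ as $k\to\infty$. The constants below do not depend on $j$ or $k$. If $v\in C_j$ and $x$ belongs to exactly one of $A_v$ and $A_{v_j}$, then the hyperplane $J(x)^\perp$ meets $C_j$. A hyperplane through the origin meets only $O(k^{N-2})$ of the cubes. Integrating in $x$ over the supports of the three functions, we obtain
$$\sum_j\delta_j=O(k^{N-2}).\tag{3}$$

Let $v\in C_j$, $w\in K_v$, and $|w|=1$. Since $M(v)w=0$, the vector $w$ is within $O(\delta_j)$ of $\ker M(v_j)$. Since $w\in S_v$, its distance from $\mathbb Rv$ is bounded below. For large $k$, the plane $\operatorname{span}\{v,w\}$ is therefore within $O(1/k)$ of $\operatorname{span}\{v_j,w\}$.

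The planes containing $v_j$ form a projective space of dimension $N-2$. Those lying in $\mathbb Rv_j+\ker M(v_j)$ form a projective subspace of codimension at least two, and $\operatorname{span}\{v_j,w\}$ is within $O(\delta_j)$ of this subspace. Hence the planes (2) with $v\in C_j$ are covered by $O(k^{N-2}\delta_j^2)$ balls of radius $O(1/k)$. By (3), the outer measure of the set (2) is
$$O\Big(k^{2-N}\sum_j\delta_j^2\Big)=O(\max_j\delta_j).$$
This proves the claim.

Up to scalar multiples, countably many such cubes cover all nonzero $v\notin L$. By (b) and Lemma 2.1, every plane has a basis $(v,w)$ with $w\in K_v$. Hence almost every plane meets $L$. Since $L$ is closed, every plane does. ∎

We now regard $L$ as a closed subset of the projective space of $X$, meeting every projective line. A line containing two distinct points of $L$ is called a *secant*.

**LEMMA 3.3.** *Either $L$ contains a projective hyperplane, or the secants are dense in some nonempty open set of lines.*

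*Proof.* Suppose that the second alternative fails. Then the lines having a neighborhood free of secants form a dense open set $\mathcal D$.

Let $\ell\in\mathcal D$ meet $L$ at $p$. Choose affine coordinates $(y,t)$ in which $\ell$ is the $t$-axis and $p=0$. For $y$ in a small open ball, the vertical line over $y$ meets $L$ in exactly one point. As $L$ is closed, this point is $(y,\gamma(y))$ with $\gamma$ continuous.

The function $\gamma$ is affine. Otherwise, on some segment, its difference from a suitable affine function takes alternating strict signs at three points. The graph of that affine function and all nearby lines would then be secants. Thus $L$ contains a relatively open piece $\Sigma$ of a hyperplane $H$, with $p\in\Sigma$.

If $H\not\subseteq L$, choose $\ell_1\in\mathcal D$ meeting $H$ only at a point outside $L$. The same argument at $\ell_1\cap L$ gives a relatively open piece $\Sigma_1\subseteq L$ of a hyperplane $H_1\ne H$. A line joining $\Sigma\setminus H_1$ to $\Sigma_1\setminus H$ is transversal to both hyperplanes. All nearby lines are then secants, a contradiction. ∎

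**LEMMA 3.4.** *There exist an inner product on $X$ and a set $L'\subseteq L$, meeting every plane and invariant under nonzero scalars, such that $S_v=v^\perp$ for all $v\in L'$.*

*Proof.* If $S_V$ is a subspace, the projection onto $S_V$ along $V$ has norm one. Its adjoint projects $X^*$ onto the annihilator $V^\circ$ of $V$. Recall also that $X^*$ is smooth and strictly convex.

Suppose first that $L\cup\{0\}$ contains a linear hyperplane $H$. For nonzero $v\in H$, the set $S_v\cap H$ is a subspace. Hence every hyperplane in $H^*$ is the range of a projection of norm one. Since $\dim H\ge3$, Theorem A shows that $H$ is Euclidean. Choose a nonzero $e\in S_H$, and extend the inner product of $H$ so that $e\perp H$. For $v\in H\setminus\{0\}$, the hyperplane $S_v$ contains $e$ and $v^\perp\cap H$. We may therefore take $L'=H\setminus\{0\}$.

Otherwise, by Lemma 3.3, there is a nonempty connected open set $\mathcal O$ of planes in which those spanned by two elements of $L$ are dense. For such a plane $V$, the set $S_V$ is a subspace by (1). Thus $V^\circ$ is the range of a projection of norm one. By compactness the same is true for all $V\in\mathcal O$.

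Apply Theorem A with $k=N-2$. The norm of $X^*$ agrees with an inner product norm on the open cone
$$\Gamma=\bigcup_{V\in\mathcal O}V^\circ\setminus\{0\}.$$
Identify $X$ with $X^*$ by this inner product. A functional $\xi\in\Gamma$ attains its norm at the gradient of the dual norm at $\xi$, which is a positive multiple of $\xi$. Hence $J(\xi)$ is a positive multiple of $\xi$.

Let $v\in L$. Since $\dim V^\circ\ge2$, the hyperplane $v^\perp$ meets $\Gamma$. The hyperplane $S_v$ contains the nonempty relatively open set $v^\perp\cap\Gamma$, and so equals $v^\perp$. We take $L'=L$. ∎

**LEMMA 3.5.** *$X$ is a space of revolution.*

*Proof.* Compute $J$ in the inner product of Lemma 3.4. For $v\in L'$ and $x\ne0$,
$$v\perp J(x)\quad\Longleftrightarrow\quad v\perp x.\tag{4}$$
Let $\Omega$ be the open set on which $x$ and $J(x)$ are linearly independent. For $x\in\Omega$, let $\Pi_x$ be their span.

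Every nonzero $z\perp\Pi_x$ belongs to $L'$. To see this, choose $z'$ orthogonal to $J(x)$ but not to $x$. The span of $z$ and $z'$ contains some $v\in L'$. By (4), $v\perp x$, so $v$ is a multiple of $z$.

Now let $x,y\in\Omega$. A nonzero vector orthogonal to $x$, $J(x)$, and $J(y)$ lies in $L'$, and is therefore orthogonal to $y$. Thus $\dim(\Pi_x+\Pi_y)\le3$. In other words, any two of the planes $\Pi_x$ have a line in common.

Such a family of planes either has a line common to all its members or lies in a three-dimensional subspace. If $\Omega\ne\varnothing$, the latter is impossible, because $\Omega$ is open and $N\ge4$. So there exists $e\ne0$, arbitrary if $\Omega=\varnothing$, for which
$$J(x)\in\operatorname{span}\{x,e\},\qquad x\notin\mathbb Re.\tag{5}$$
It follows that the norm is constant on each of the connected spheres $\{h+te:h\perp e,\ |h|=\rho\}$. Taking $H=e^\perp$ proves the lemma. ∎

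Lemmas 3.2–3.5 prove the theorem in finite dimensions. To pass to infinite dimensions, we first observe that a smooth, non-Euclidean space of revolution $Y$ with $4\le\dim Y<\infty$ has a unique hyperplane $H=H_Y$ and a unique axis. Choose an inner product invariant under all linear isometries of $Y$. Any axis $\mathbb Re$ is orthogonal to its hyperplane and satisfies (5). Two different axes would force $J(x)\in\mathbb Rx$ on a dense set, and $Y$ would be Euclidean.

Let $X$ be infinite-dimensional and satisfy (b). We may assume that it is not a Hilbert space, and so contains a non-Euclidean four-dimensional subspace $Y_0$. Every finite-dimensional $Y\supseteq Y_0$ satisfies (b), and is a space of revolution. By uniqueness and the observation made in proving (a), $H_Y=H_{Y'}\cap Y$ whenever $Y\subseteq Y'$.

Thus $H=\bigcup_YH_Y$ is a subspace of codimension one satisfying the parallelogram law. Its closure also satisfies this law, and so is not $X$. Hence $H$ is closed and is a Hilbert space. Best approximants from $H$ therefore exist, and we may choose a nonzero $e\in S_H$.

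Given $h,h'\in H$ of equal norm, take $Y$ containing $Y_0$, $e$, $h$, and $h'$. Since $e\in S_{H_Y}$, it spans the axis of $Y$. Thus $\|h+te\|=\|h'+te\|$ for all $t$. ∎

## 4. POLYHEDRAL SPACES

Let $X=\mathbb R^d$ have a polyhedral norm. Choose $r$ hyperplanes through the origin such that the norm is linear on each region into which they divide $X$. For $l_1^d$ we may take $r=d$. For $l_\infty^d$ we may take $r=d^2$, using the hyperplanes $x_i=0$ and $x_i=\pm x_j$. The hyperplanes have no line in common, so $r\ge d$.

**THEOREM 4.1.** *Every $n$-dimensional subspace $U$ of $X$ has an exact sequence of length at most $r^{2n^2}$.*

The case $n=1$ is trivial, so assume $n\ge2$. We begin with some notation.

For $f\in X$, the hyperplanes divide $f+U$ into relatively open *cells*. The closure of a cell is a polyhedron containing no line, and the norm is affine on it. Cells of dimension zero and one are called *vertices* and *edges*. There are at most $\binom rn$ vertices. Each edge is parallel to a member of a set $D\subset U\setminus\{0\}$ of pairwise nonparallel vectors. This set does not depend on $f$, and $n\le|D|\le\binom r{n-1}$.

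For a cell $C$, let $Z(C)$ be the space of directions parallel to $C$ along which the norm is constant on $C$. It is the intersection of $U$ with some of the $r$ hyperplanes and with the kernel of one linear piece of the norm. Thus only finitely many spaces $Z(C)$ occur as $f$ varies. A hyperplane of $U$ is *generic* if it contains no nonzero $Z(C)$. Generic hyperplanes are dense.

Let $\lambda_1<\dots<\lambda_s$ be the norms of the vertices of $f+U$. Then $\lambda_1=\operatorname{dist}(f,U)$. We call the intervals $(\lambda_i,\lambda_{i+1}]$ and $(\lambda_s,\infty)$ *bands*, and set
$$B_\lambda=\{g\in f+U:\|g\|\le\lambda\}.$$
A linear functional on $U$ is regarded as an affine function on $f+U$, determined up to a constant.

The next lemma describes the path of solutions of a parametric linear program (compare Gass and Saaty [3]).

**LEMMA 4.2.** *Let $\ell$ be a functional on $U$ with generic kernel $H$, and fix $f$ and a band with lower endpoint $\alpha$. There are two rays $E^+$ and $E^-$, issuing from points of $B_\alpha$ and parallel to members of $D$, with the following property. For each $\lambda$ in the band, $\ell$ has a unique maximum point on $B_\lambda$, lying on $E^+$, and a unique minimum point, lying on $E^-$. Every point of $S_H\cap(f+U)$ of norm $\lambda$ is one of these two points.*

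*Proof.* For $\lambda>\lambda_1$, the polytope $B_\lambda$ has nonempty interior in $f+U$, consisting of the points of norm less than $\lambda$. If $g\in S_H\cap(f+U)$ has norm $\lambda$, then $g+H$ supports $B_\lambda$. So $g$ maximizes or minimizes $\ell$ there.

Let $g$ be any maximum point, and let $C$ be its cell. For small $z\in Z(C)$, both $g+z$ and $g-z$ lie in $B_\lambda$. Hence $Z(C)\subseteq H$, and so $Z(C)=\{0\}$. Thus $C$ is a vertex, or an edge on which the norm is not constant. The set of maximum points is therefore finite. Being convex, it is a single point $g^+(\lambda)$. By uniqueness and compactness, this point depends continuously on $\lambda$.

For $\lambda$ interior to the band, $g^+(\lambda)$ is not a vertex. By continuity, it stays on one closed edge throughout the band. The endpoint of this edge with least norm is a vertex in $B_\alpha$. Let $E^+$ be the ray from that vertex along the edge. The minimum is treated in the same way. ∎

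Call a finite sequence in $U$ a *round* if, for every $f$, every run beginning at a norm in a band ends at a norm below that band. A round repeated $\binom rn$ times is exact.

We first construct a round for $n=2$. Fix a vector $e$ spanning a generic line. For each $v\in D$, choose a functional $\ell_v$ with kernel $\mathbb Rv$. Then choose a functional $\ell_v'$ with generic kernel $\mathbb Rv'$, so close to $\ell_v$ that
$$\ell_v(y)\,\ell'_v(y)>0,\qquad y\in D\setminus\{v\}.\tag{6}$$

**LEMMA 4.3.** *If $n=2$, the blocks $(e,v,v',y)$, for all $v,y\in D$, written one after another in any order, form a round.*

*Proof.* Fix $f$ and a band with lower endpoint $\alpha$. Suppose that some run stays in this band. Let $E^\pm$ be the rays given by Lemma 4.2 for $H=\mathbb Re$, and let $v\in D$ be parallel to $E^+$. Write $\ell=\ell_v$ and $\ell'=\ell_v'$. Changing the sign of both if necessary, assume that $\ell$ is nondecreasing along $E^-$.

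Consider any block beginning with $e,v$. The step along $e$ produces a residual $g\in E^+\cup E^-$. The line $g+\mathbb Rv$ misses $B_\alpha$, for otherwise the next step would leave the band. Hence $g\in E^-$ and $\ell(g)\notin\ell(B_\alpha)$. Since $E^-$ issues from $B_\alpha$,
$$\ell(g)>\max_{B_\alpha}\ell.\tag{7}$$
The step along $v$ produces a residual $g_1$, of norm $\lambda$ say, with $\ell(g_1)=\ell(g)$. The line $g_1+\mathbb Rv$ supports $B_\lambda$. By (7), $g_1$ maximizes $\ell$ on $B_\lambda$. It is therefore a convex combination of extreme points $p$ of $B_\lambda$ satisfying $\ell(p)=\ell(g)$.

Such a point $p$ cannot lie in a cell $C$ with $Z(C)\ne\{0\}$. So either it lies in an edge on which the norm is not constant, or it is a vertex. In the second case the norm decreases along some edge at $p$, because $\lambda>\lambda_1$. In both cases we can follow an edge from $p$ to a vertex $p_0$ of smaller norm, and then $p_0\in B_\alpha$.

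By (7), $\ell(p-p_0)>0$. Since $p-p_0$ is parallel to a member of $D$, (6) gives $\ell'(p-p_0)>0$. Taking the convex combination, we obtain
$$\ell'(g_1)>\min_{B_\alpha}\ell'.$$
The step along $v'$ preserves $\ell'$. Its result $g_2$ therefore cannot minimize $\ell'$ on $B_{\|g_2\|}$. Hence $g_2$ lies on the ray of maximum points that Lemma 4.2 assigns to $\ell'$.

This ray depends only on $f$ and the band. Let $y\in D$ be parallel to it. In the block $(e,v,v',y)$, the last step reaches $B_\alpha$, a contradiction. ∎

*Proof of Theorem 4.1.* For $n=2$, Lemma 4.3 gives an exact sequence of length at most $4r^2\binom r2\le r^8$.

Let $n\ge3$. By induction, each proper subspace $V$ of $U$ has an exact sequence $W(V)$ of length at most $r^{2(n-1)^2}$. Fix a generic hyperplane $H$ of $U$. For each pair of distinct $v,y\in D$, write down
$$W(H)\quad\text{followed by}\quad W(\operatorname{span}\{v,y\}).$$

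These blocks together form a round. Indeed, suppose that a run stays in a band with lower endpoint $\alpha$. Choose a pair $v,y$ whose span contains the directions of both rays in Lemma 4.2. In the block belonging to this pair, $W(H)$ places the residual $g$ on one of the two rays. Then $g+\operatorname{span}\{v,y\}$ meets $B_\alpha$, so the second half of the block ends in $B_\alpha$, a contradiction.

The resulting exact sequence has length at most
$$\binom rn\binom r{n-1}^2\,2r^{2(n-1)^2}\le r^{2n^2}.\qquad∎$$

*Remark.* An exact sequence admits no phantom approximation, since a run may remain at a stationary point. By [8, Proposition 4.1], an exact sequence for an $n$-dimensional subspace of $l_\infty^d$ therefore has length at least $2^{n-1}$. Our upper bound there is $d^{4n^2}$. It does not depend on the coefficients defining $U$, but it is far too large for computation. We do not know whether $d^{O(n)}$ directions suffice.

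## 5. THE $L^p$-NORMS

Theorem 4.1 applies to every subspace of $l_1^d$. Without atoms, only the obvious examples remain.

**THEOREM 5.1.** *Let $\nu$ be a nonatomic $\sigma$-finite measure, and let $1\le p<\infty$, $p\ne2$. A finite-dimensional subspace $U$ of $L^p(\nu)$ has an exact sequence if and only if it has a basis whose elements have pairwise disjoint supports.*

We shall transfer exactness from the norm to a family of quadratic forms. Fix nonzero $u_1,\dots,u_m\in\mathbb R^n$. Call a coercive convex function $F:\mathbb R^n\to\mathbb R$ *solved* if, from every starting point, some succession of line minimizations along $u_1,\dots,u_m$ ends at a minimum point of $F$.

**LEMMA 5.2.** (i) *A coercive convex function which is a pointwise limit of solved functions is solved.*

(ii) *Let $F$ be solved and $F(x)=F(0)+x^TGx+o(|x|^2)$ as $x\to0$, where $G$ is positive definite. Then the form $x^TGx$ is solved.*

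(iii) *A positive definite form $x^TGx$ is solved if and only if $T_m\cdots T_1=0$, where*
$$T_jx=x-\frac{u_j^TGx}{u_j^TGu_j}\,u_j.$$

*Proof.* Let $F_k\to F$ as in (i). By convexity the convergence is locally uniform. For fixed $x_0$, the sets $\{F_k\le F_k(x_0)\}$ are uniformly bounded for large $k$. Choose a successful run for each $F_k$ from $x_0$, and pass to a subsequence along which all its points converge. The limit is a successful run for $F$.

For (ii), apply (i) to $k^2(F(x/k)-F(0))$. For (iii), note that $T_j$ is the unique line minimization along $u_j$. ∎

*Proof of Theorem 5.1.* A disjointly supported basis is exact, since the $p$th power of the error is then a sum of functions of the separate coefficients.

Conversely, assume that $(u_1,\dots,u_m)$ is exact. Identify $U$ with $\mathbb R^n$ by a basis $v_1,\dots,v_n$. Set $R=(\sum v_i^2)^{1/2}$, and set $a=(v_1,\dots,v_n)/R$ where $R>0$. Let $\mu$ be the image under $a$ of the finite measure $R^p\,d\nu$. Its support lies in the unit sphere and spans $\mathbb R^n$. For every bounded measurable $\tau$, the function
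$$\Big\|R\tau-\sum x_iv_i\Big\|_p^p=\int|\tau-a\cdot x|^pR^p\,d\nu\tag{8}$$
is solved.

Let $\rho$ be a positive continuous function on the sphere. Partition the sphere into finitely many Borel sets of small diameter. Since $\nu$ is nonatomic, we can choose a function $\theta$ which is uniformly distributed on $[-1,1]$ on each of their preimages of positive measure, with respect to normalized $R^p\,d\nu$. Put $\tau=\rho(a)\theta$ in (8), and let the diameters tend to zero. By Lemma 5.2(i), the function
$$F(x)=\int\frac12\int_{-1}^1|\rho(a)t-a\cdot x|^p\,dt\,d\mu(a)$$
is solved. For $|s|<\rho$,
$$\frac12\int_{-1}^1|\rho t-s|^p\,dt=\frac{(\rho+s)^{p+1}+(\rho-s)^{p+1}}{2(p+1)\rho}=\frac{\rho^p}{p+1}+\frac p2\rho^{p-2}s^2+O(s^4).$$
Hence, by Lemma 5.2(ii), the form $\int\rho(a)^{p-2}(a\cdot x)^2\,d\mu(a)$ is solved.

Because $p\ne2$, the weight $\rho^{p-2}$ is an arbitrary positive continuous function. Choose $a_0,\dots,a_n$ in the support of $\mu$, with $a_1,\dots,a_n$ linearly independent. Concentrating the weight near these points and using Lemma 5.2(i) again, we see that
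$$\sum_{i=0}^nw_i(a_i\cdot x)^2$$
is solved for all $w_0,\dots,w_n>0$. In the coordinates $a_1\cdot x,\dots,a_n\cdot x$, the matrix of this form is
$$G_w=\operatorname{diag}(w_1,\dots,w_n)+w_0cc^T,\qquad\text{where } a_0=\sum_{i=1}^nc_ia_i.$$

The remaining step is in the spirit of Motzkin and Taussky [7]. The identity $T_m\cdots T_1=0$ is rational in $w$. It therefore holds for every real $w$ at which none of the nonzero linear forms $w\mapsto u_j^TG_wu_j$ vanishes. For such $w$ the matrix $G_w$ is invertible, since a vector in its kernel would be fixed by every $T_j$.

Thus the zeros of $\det G_w$ lie in finitely many hyperplanes through the origin. These zeros include the graph
$$w_0=-\Big(\sum_{i=1}^n\frac{c_i^2}{w_i}\Big)^{-1},\qquad w_1,\dots,w_n>0.$$
This graph is connected and analytic, so it lies in one of the hyperplanes. The right-hand side is therefore linear in $w_1,\dots,w_n$. It tends to zero as $w_i\to0$ whenever $c_i\ne0$. A nonzero linear function cannot do so for two different indices $i$, so only one $c_i$ is nonzero.

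Every point in the support of $\mu$ is thus a multiple of one of $a_1,\dots,a_n$. The basis for $U$ dual to $a_1,\dots,a_n$ has pairwise disjoint supports. ∎

*Remark.* The proof used only one successful run from each starting point. For $p=1$ the conclusion therefore persists under any rule for breaking ties.

**THEOREM 5.3.** *Let $1\le p\le\infty$. Every subspace of $l_p^d$ has an exact sequence if and only if $p\in\{1,2,\infty\}$ or $d\le3$.*

*Proof.* Sufficiency follows from Theorem 4.1, from orthogonal bases when $p=2$, and from the Example in Section 2.

Let $1<p<\infty$, $p\ne2$, and $d\ge4$. Working in the first four coordinates, we may assume that $d=4$. Set
$$U=\Big\{x\in\mathbb R^4:\sum x_i=\sum i\,x_i=0\Big\}.$$
Each nonzero element of this plane has at least three nonzero coordinates. Suppose that $U$ has an exact sequence.

For $s>0$, the vector $g$ with $g_i=(s+i)^{1/(p-1)}$ belongs to $S_U$. Apply Lemma 5.2(ii) to $x\mapsto\|g-x\|_p^p$ on $U$. It shows that the form
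$$\sum_{i=1}^4(s+i)^\kappa x_i^2,\qquad\kappa=\frac{p-2}{p-1},$$
is solved. In two dimensions each $T_j$ has rank one. Their product can vanish only if two consecutive directions are orthogonal for this form.

One consecutive pair $v,w$ must serve for uncountably many $s$. By analyticity,
$$\sum_{i=1}^4v_iw_i(s+i)^\kappa=0\qquad\text{for all }s>0.$$
We have $\kappa<1$ and $\kappa\ne0$. This identity and its first three derivatives therefore give a nonsingular Vandermonde system, and $v_iw_i=0$ for all $i$. This is impossible, since $v$ and $w$ each have at least three nonzero coordinates. ∎

## REFERENCES

1. J. A. De Loera, R. Hemmecke, and J. Lee, On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond, *SIAM J. Optim.* **25** (2015), 2494–2511.
2. J. Edmonds and R. M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, *J. Assoc. Comput. Mach.* **19** (1972), 248–264.
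3. S. Gass and T. Saaty, The computational algorithm for the parametric objective function, *Naval Res. Logist. Quart.* **2** (1955), 39–45.
4. M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* **49** (1952), 409–436.
5. S. Ivanov, D. Mamaev, and A. Nordskova, Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem, *J. Funct. Anal.* **289** (2025), 111063.
6. S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.* **16** (1939), 93–97.
7. T. S. Motzkin and O. Taussky, Pairs of matrices with property L, *Trans. Amer. Math. Soc.* **73** (1952), 108–114.
8. A. Pinkus and D. Wulbert, The multi-dimensional von Neumann alternating direction search algorithm in $C(B)$ and $L_1$, *J. Funct. Anal.* **104** (1992), 121–148.
9. W. Rudin and K. T. Smith, Linearity of best approximation: A characterization of ellipsoids, *Indag. Math.* **23** (1961), 97–103.
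10. V. Soltan, Convex solids with hyperplanar shadow-boundaries, *J. Convex Anal.* **19** (2012), 591–607.
11. F. E. Sullivan and B. Atlestam, Descent methods in smooth, rotund spaces with applications to approximation in $L^p$, *J. Math. Anal. Appl.* **48** (1974), 155–164.
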